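# A nearly optimal bound for the length of edge paths in a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that if a polytope in $\mathbb R^n$ is described by $n+r$ inequalities and lies in a ball of radius $R$, then any two vertices are joined by an edge path of Euclidean length $O(R\sqrt{r\log 2r})$. In an arbitrary norm, there is an edge path whose length is $O(r\sqrt{\log 2r})$ times the diameter of the polytope. The constants are absolute, and the cube shows that both bounds are optimal apart from the factor $\sqrt{\log 2r}$. Thus the Hirsch bound $r$ has the right order, up to this factor, when edges are weighted by their lengths. A bound on the number of edges follows under an additional hypothesis: if every edge is at least $\varepsilon$ times as long as the longest parallel chord, then the graph of the polytope has diameter $O(\varepsilon^{-1}r\sqrt{\log 2r})$.

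## 1 Introduction

Consider a nonempty bounded polyhedron

$$\mathcal P=\{p\in\mathbb R^n: Ap\le b\},\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

and put $r=m-n$. An *edge path* is a sequence of vertices $v_0,\dots,v_k$ in which consecutive vertices are joined by an edge of $\mathcal P$. Its length is $\sum_i\|v_i-v_{i-1}\|$. Let $\operatorname{dist}(x,x')$ be the least Euclidean length of an edge path between the vertices $x$ and $x'$.

Hager and Hungerford [7, Corollary 2.2] show that every feasible direction, at every point of $\mathcal P$, is a nonnegative combination of feasible edge directions. They use this to reduce optimality conditions to conditions on edges. Their result says that edges suffice for infinitesimal motion. We study the global question: how much farther must one travel to cross $\mathcal P$ when, as in the simplex method, one must stay on the edges?

The question is usually posed in terms of the number of edges. Hirsch conjectured that $r$ edges always suffice, and Santos [16] disproved this. The best general upper bounds are the quasi-polynomial bound of Kalai and Kleitman [10] and its refinements; see [12]. Better bounds are known for 0/1 and lattice polytopes [11,13], and in terms of subdeterminants or angles [3,6,14]. The estimates of $\operatorname{dist}$ that follow from these results are quasi-polynomial or depend on the numerical data. Another approach enlarges the set of permitted moves [5]. Natura [15] proved that $O(r^2\log r)$ circuit steps suffice, but circuit steps may pass through the interior of $\mathcal P$.

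In the current paper we keep the true edges and weight them by length. We prove that if $\mathcal P$ lies in a Euclidean ball of radius $R$, then

$$\operatorname{dist}(x,x')\le C R\sqrt{r\log 2r}\quad\text{for all vertices }x,x',\tag{1.2}$$

where $C$ is an absolute constant. It follows that, in any norm, $x$ and $x'$ are joined by an edge path of length at most

$$C'\,r\sqrt{\log 2r}\;\operatorname{diam}\mathcal P,\tag{1.3}$$

where the diameter is measured in the same norm. For opposite vertices of a cube, the shortest edge path has Euclidean length $2R\sqrt r$, and in the maximum norm it has length $r\operatorname{diam}\mathcal P$. Hence neither exponent of $r$ can be lowered. For large $r$, the bound (1.2) is stronger than the bound $2Rr$ that the Hirsch conjecture would have given directly. Our paths may contain many short edges, so the polynomial Hirsch conjecture does not follow.

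The proof uses a probability distribution on linear objectives. Its parameter moves from the vertex $x$ toward the center of $\mathcal P$. An objective maximized at $v$ is given the extra weight $\exp(\|v\|^2-\operatorname{dist}(x,v))$. The convex term in this exponent keeps the distribution from concentrating on thin sets. This lets us show that only $O(m\log m)$ is lost in the logarithm of the total weight, however badly scaled the data are.

Several ingredients come from earlier work. The vertex weights in Sect. 2 are Wachspress coordinates in the form given by Warren [18]. The edge weights are, up to normalization, the entries of Izmestiev's matrix [8], which Narayanan, Shah and Srivastava [14] applied to diameter bounds. The idea of isolating a few critical scales comes from the analysis of interior point methods [1,17]. The last step uses a shadow vertex path to a random objective, as in [4,6]; a related estimate in terms of mean width appears in [2].

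Section 2 introduces the weights and proves a summation identity. In Sect. 3 we show that the weighted distribution changes little under small translations. In Sect. 4 we follow this distribution from a vertex toward the center. Section 5 completes the proof of (1.2). Section 6 treats other norms, the number of edges, and lower bounds.

**Notation** $A_j$ is the $j$th row of $A$, and $s_j(p)=b_j-A_jp$ is the $j$th slack. For a vertex $v$, the set of active constraints is $\mathcal A(v)$ and its complement is $\mathcal B(v)$. $V(c)$ is the vertex maximizing $c^{\mathsf T}p$ over $\mathcal P$; it is unique for almost every $c$. The sum $\sum_{uv}$ contains each edge once. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm. Logarithms are natural.

## 2 Weights on the vertices and edges

Until the proof of Theorem 5.2, we assume the following:

**(H)** $\mathcal P$ has nonempty interior, exactly $n$ constraints are active at each vertex, and $\|p\|\le R:=\sqrt{m\log m}$ for all $p\in\mathcal P$.

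Note that $m\ge n+1\ge2$ and $1\le R\le m$. We often absorb constants into powers of $m$.

Fix a vertex $x$, and let $y$ maximize $\sum_j\log s_j$ over the interior of $\mathcal P$. The first-order condition at $y$ gives $\sum_j s_j(p)/s_j(y)=m$ for all $p$. Hence

$$s_j(p)\le m\,s_j(y)\quad\text{for all }p\in\mathcal P\text{ and all }j.\tag{2.1}$$

For a parameter $\tau\in(0,1]$, define

$$w_j=s_j(x)+\tau s_j(y),\qquad z=\frac{x+\tau y}{1+\tau},\qquad a_j=\frac{A_j^{\mathsf T}}{w_j},\qquad \sigma_j(p)=\frac{s_j(p)}{w_j}.$$

Then $\sigma_j(z)=1/(1+\tau)\in[\frac12,1]$. We measure objectives in the norm

$$\|d\|_*=\max\Big\{d^{\mathsf T}p:\ \sum_j(a_j^{\mathsf T}p)^2\le1\Big\}.$$

It satisfies

$$|d^{\mathsf T}(p-p')|\le\|d\|_*\sum_j|\sigma_j(p)-\sigma_j(p')|\qquad\text{and}\qquad\|d\|_*\le2R\|d\|.\tag{2.2}$$

The second inequality holds because $\sum_j(a_j^{\mathsf T}p)^2\le1$ implies $z\pm p/2\in\mathcal P$.

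The normal cone $\mathcal N_v$ of a vertex $v$ is generated by the $n$ independent vectors $a_j$, $j\in\mathcal A(v)$. These cones tile $\mathbb R^n$. For $c\in\mathcal N_v$, write $c=\sum_j\lambda_j(c)a_j$, where $\lambda(c)\in\mathbb R^m$ is nonnegative and supported on $\mathcal A(v)$. Put

$$h(c)=\sum_j\lambda_j(c)=(1+\tau)\,c^{\mathsf T}(v-z).\tag{2.3}$$

This is the maximum of $(1+\tau)c^{\mathsf T}(p-z)$ over $p\in\mathcal P$, so $h$ is continuous.

If $uv$ is an edge, then the *wall* $\mathcal N_u\cap\mathcal N_v$ has dimension $n-1$ and is orthogonal to $u-v$. Using surface measure on the wall, define

$$I_v=\int_{\mathcal N_v}e^{-h}=\big|\det(a_j:j\in\mathcal A(v))\big|,\qquad \kappa_{uv}=\frac1{\|u-v\|}\int_{\mathcal N_u\cap\mathcal N_v}e^{-h}.$$

The next lemma identifies the coefficients when the feasible direction $z-v$ is decomposed into edges. The point is that they are symmetric in $u$ and $v$.

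**Lemma 2.1** *At each vertex $v$,*

$$\sum_{u\text{ adjacent to }v}\kappa_{uv}(u-v)=(1+\tau)I_v(z-v).\tag{2.4}$$

*Consequently, for any vectors $\xi_v\in\mathbb R^n$ indexed by the vertices,*

$$\sum_{uv}\kappa_{uv}(\xi_u-\xi_v)^{\mathsf T}(u-v)=(1+\tau)\sum_vI_v\,\xi_v^{\mathsf T}(v-z).\tag{2.5}$$

*Proof* Let $u$ be the neighbor of $v$ obtained by relaxing constraint $j\in\mathcal A(v)$. The integral over the wall is the $(n-1)$-dimensional volume of the parallelepiped spanned by the $a_i$ with $i\in\mathcal A(v)\setminus\{j\}$. This volume is $I_v\|u-v\|/|a_j^{\mathsf T}(u-v)|$. Since $a_j^{\mathsf T}(u-v)=-\sigma_j(u)$, we get $\kappa_{uv}=I_v/\sigma_j(u)$.

The other edges at $v$ are orthogonal to $a_j$. Thus both sides of (2.4) have inner product $-I_v$ with $a_j$, for every $j\in\mathcal A(v)$. This proves (2.4). Collecting the terms containing each $\xi_v$ gives (2.5). □

## 3 A weighted distribution of objectives

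Define the convex function

$$Q(p)=\|p\|^2-\sum_j\big[\sigma_j(p)+\log(1+\sigma_j(p))\big],\qquad p\in\mathcal P.$$

For each vertex $v$, put

$$g_v=Q(v)-\operatorname{dist}(x,v),\qquad\omega_v=e^{g_v},\qquad L_v=\sum_j(1+\sigma_j(v)).$$

The terms involving $\sigma_j$ penalize vertices whose slacks are much larger than those of $z$. Since each $w_j$ increases with $\tau$, each $\omega_v$ is nondecreasing in $\tau$.

Let $G=\sum_vI_v\omega_v$. We use a probability distribution $\mu_\tau$ on the vertices and a probability density $f_\tau$ on the objectives:

$$\mu_\tau(v)=\frac{I_v\omega_v}{G},\qquad f_\tau(c)=\frac{(\omega_v/L_v)\,e^{-h(c)}}{\sum_uI_u\omega_u/L_u}\quad(c\in\mathcal N_v).$$

For adjacent vertices, define the nonnegative quantities

$$J_{uv}=(\omega_u-\omega_v)(g_u-g_v),\qquad D(u,v)=\sum_j\psi\Big(\frac{1+\sigma_j(u)}{1+\sigma_j(v)}\Big),$$

where $\psi(\theta)=\theta-1-\log\theta$.

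**Lemma 3.1** *We have $\sum_v\mu_\tau(v)L_v\le6m^2$ and*

$$\sum_{uv}\kappa_{uv}\Big[\tfrac12J_{uv}+\omega_vD(u,v)+\omega_uD(v,u)\Big]\le12m^2G.\tag{3.1}$$

*Proof* Apply (2.5) with $\xi_v=\omega_v\nabla Q(v)$, where the gradient is a column vector. Since $\sigma_j(z)\le1$,

$$\nabla Q(v)^{\mathsf T}(v-z)\le4R^2+\sum_j(2-\sigma_j(v))\le6m^2-L_v.$$

Hence the right side of (2.5) is at most

$$(1+\tau)\sum_vI_v\omega_v(6m^2-L_v).\tag{3.2}$$

For the left side, direct calculation gives

$$Q(u)-Q(v)-\nabla Q(v)^{\mathsf T}(u-v)=\|u-v\|^2+D(u,v).$$

Combining this with the same identity for $u$ and $v$ interchanged, we obtain

$$\begin{aligned}(\xi_u-\xi_v)^{\mathsf T}(u-v)={}&(\omega_u-\omega_v)(Q(u)-Q(v))+(\omega_u+\omega_v)\|u-v\|^2\\&+\omega_vD(u,v)+\omega_uD(v,u).\end{aligned}\tag{3.3}$$

Along an edge, $\operatorname{dist}(x,\cdot)$ changes by at most $\|u-v\|$. So the first term on the right of (3.3) is at least $J_{uv}-|\omega_u-\omega_v|\,\|u-v\|$. By the mean value theorem, $(\omega_u-\omega_v)^2\le(\omega_u+\omega_v)J_{uv}$, and therefore

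$$|\omega_u-\omega_v|\,\|u-v\|\le\tfrac12J_{uv}+\tfrac12(\omega_u+\omega_v)\|u-v\|^2.$$

Thus (3.3) is at least the bracket in (3.1). It follows that (3.2) is nonnegative, which is the first claim. Since (3.2) is at most $12m^2G$, we also obtain (3.1). □

**Proposition 3.2** *If $c$ has density $f_\tau$, then for every set $\mathcal V$ of vertices,*

$$\Pr\{V(c)\in\mathcal V\}\le6m^2\mu_\tau(\mathcal V).\tag{3.4}$$

*Moreover, for every $d\in\mathbb R^n$,*

$$\int|f_\tau(c+d)-f_\tau(c)|\,dc\le m^{12}\|d\|_*.\tag{3.5}$$

*Proof* Put $F_v=\omega_v/L_v$. Jensen's inequality and Lemma 3.1 give

$$\sum_vI_vF_v\ge G/(6m^2).\tag{3.6}$$

Since $F_v\le\omega_v$, this proves (3.4).

Let $F(c)=F_{V(c)}e^{-h(c)}$. On almost every line parallel to $d$, the function $F$ is piecewise smooth, with jumps only at walls. Integrating its variation over these lines and using (2.3), we have

$$\int|F(c+d)-F(c)|\,dc\le2\sum_vI_vF_v|d^{\mathsf T}(v-z)|+\sum_{uv}\kappa_{uv}|d^{\mathsf T}(u-v)|\,|F_u-F_v|.\tag{3.7}$$

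By (2.2), $|d^{\mathsf T}(v-z)|\le L_v\|d\|_*$. So the first term on the right is at most $2G\|d\|_*$.

For the second term, label an edge so that $F_v\ge F_u$, and put

$$\eta=\frac1{L_v}\sum_j|\sigma_j(u)-\sigma_j(v)|,\qquad\alpha=\max\{0,1-\omega_u/\omega_v\}.$$

Since $L_u\le(1+\eta)L_v$, we have $F_u/F_v\ge(1-\alpha)/(1+\eta)$. By (2.2),

$$|d^{\mathsf T}(u-v)|(F_v-F_u)\le\|d\|_*\,\omega_v\frac{\eta(\eta+\alpha)}{1+\eta}\le\|d\|_*\,\omega_v\Big(\frac{3\eta^2}{2(1+\eta)}+\frac{\alpha^2}2\Big).\tag{3.8}$$

The inequality $1-e^{-\theta}\le\theta$ gives $\omega_v\alpha^2\le J_{uv}$. Next, $\eta$ is a weighted average of the numbers $|\theta_j-1|$, where $\theta_j=(1+\sigma_j(u))/(1+\sigma_j(v))$. So $|\theta_j-1|\ge\eta$ for some $j$. Also

$$\psi(\theta)=\int_1^\theta\frac{t-1}t\,dt\ge\frac{(\theta-1)^2}{2(1+|\theta-1|)}\qquad(\theta>0),$$

and the right side increases with $|\theta-1|$. Hence $\eta^2/(1+\eta)\le2D(u,v)$.

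It follows that (3.8) is at most $3\|d\|_*$ times the bracket in (3.1). The right side of (3.7) is therefore at most $37m^2G\|d\|_*$. Dividing by the normalizing constant and using (3.6) gives the bound $222m^4\|d\|_*\le m^{12}\|d\|_*$. □

## 4 From a vertex toward the center

Let $X$, $Y$ and $W$ be the diagonal matrices with entries $s_j(x)$, $s_j(y)$ and $w_j$. Let the rows of $B\in\mathbb R^{r\times m}$ form a basis of the null space of $A^{\mathsf T}$. Write $B_v$ for the square matrix of columns of $B$ indexed by $\mathcal B(v)$.

The ratio $|\det B_v|/|\det A_{\mathcal A(v)}|$ is positive and independent of $v$. To see this, stack a left inverse of $A$ on top of $B$, which gives a nonsingular matrix. Multiply it by the matrix whose columns are those of $A$ followed by the unit vectors indexed by $\mathcal B(v)$. The product is block triangular with diagonal blocks $I$ and $B_v$.

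In particular, $BX^2B^{\mathsf T}$ is positive definite. By simultaneous diagonalization, we may choose $B$ so that

$$BY^2B^{\mathsf T}=I,\qquad BX^2B^{\mathsf T}=\operatorname{diag}(\rho_1^2,\dots,\rho_r^2),\qquad0<\rho_1\le\dots\le\rho_r\le m.\tag{4.1}$$

The last inequality comes from (2.1). The numbers $\rho_i$ do not depend on $\tau$, and they are the critical values of this parameter. Set $H=m^{63}$ and define

$$\mathcal S(\tau)=\{j:s_j(x)\le\tau s_j(y)\},$$

$$k(\tau)=|\{i:\rho_i\le\tau/H\}|,\qquad q(\tau)=|\{i:\tau/H<\rho_i\le\tau H\}|.$$

**Lemma 4.1** *For every $\tau\in(0,1]$, the vertices satisfying*

$$|\mathcal B(v)\cap\mathcal S(\tau)|\ge k(\tau)-2q(\tau)\tag{4.2}$$

*have total $\mu_\tau$-probability at least $1/(12m^2)$.*

*Proof* We omit the argument $\tau$. By (3.4), it is enough to show that $V(c)$ satisfies (4.2) with probability at least $1/2$ when $c$ has density $f=f_\tau$.

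Make a linear change of the variable $c$, and the same change in the vectors $a_j$, so that $\sum_ja_ja_j^{\mathsf T}=I$. Then $\|\cdot\|_*$ becomes the Euclidean norm, while $\lambda(c)$ and (3.5) are preserved. The matrix $U\in\mathbb R^{m\times n}$ with rows $a_j^{\mathsf T}$ has orthonormal columns, and $c=U^{\mathsf T}\lambda(c)$. Complete $U$ to an orthogonal matrix $[U\ N]$. The columns of $N$ span the range of $WB^{\mathsf T}$.

*Step 1: eigenvalues.* Let $\Theta$ be the coordinate projection onto $\mathcal S$, and let $1\ge\gamma_1\ge\dots\ge\gamma_r\ge0$ be the eigenvalues of $N^{\mathsf T}\Theta N$. For $\zeta\in\mathbb R^r$, the definition of $\mathcal S$ gives

$$\|\Theta WB^{\mathsf T}\zeta\|\le2\tau\|\zeta\|,\qquad\|(I-\Theta)WB^{\mathsf T}\zeta\|\le2\|XB^{\mathsf T}\zeta\|.$$

Also $\|WB^{\mathsf T}\zeta\|\ge\max\{\tau\|\zeta\|,\|XB^{\mathsf T}\zeta\|\}$. Apply the min-max principle, first with $\zeta$ supported on $\{i,\dots,r\}$ and then with $\zeta$ supported on $\{1,\dots,i\}$. This yields

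$$\gamma_i\le4\tau^2/\rho_i^2,\qquad1-\gamma_i\le4\rho_i^2/\tau^2.\tag{4.3}$$

Put $t=m^{21}$, so that $H=t^3$, and define

$$T=I+(t-1)U^{\mathsf T}\Theta U,\qquad E=U^{\mathsf T}\Theta N.$$

Since $UU^{\mathsf T}=I-NN^{\mathsf T}$, the eigenvalues of $E^{\mathsf T}E$ are $\beta_i^2$, where $\beta_i=\sqrt{\gamma_i(1-\gamma_i)}$. The same relation, with two uses of $\det(I+M_1M_2)=\det(I+M_2M_1)$, gives

$$\det T=t^{|\mathcal S|}\prod_i(1-\gamma_i+\gamma_i/t).\tag{4.4}$$

*Step 2: a map that preserves the normal cones.* Define

$$\Psi(c)=U^{\mathsf T}\big(I+(t-1)\Theta\big)\lambda(c).$$

This map multiplies the coefficients $\lambda_j$ with $j\in\mathcal S$ by $t$. It sends each normal cone linearly and bijectively onto itself, and its Jacobian is

$$\operatorname{Jac}(c)=t^{|\mathcal A(V(c))\cap\mathcal S|}.$$

Since $\lambda=Uc+NN^{\mathsf T}\lambda$, we also have

$$\Psi(c)=Tc+(t-1)EN^{\mathsf T}\lambda(c).\tag{4.5}$$

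Let $\Omega=\{c:h(c)\le4n\}$, and let $K$ be a cube of side $\delta=m^{-16}$. On $\Omega$ we have $\|N^{\mathsf T}\lambda(c)\|\le4n$. Also $\|T^{-1}\|\le1$. By (4.5) and the singular value decomposition of $E$, the set $T^{-1}\Psi(K\cap\Omega)$ lies in the Minkowski sum of $K$ and $r$ segments centered at the origin, of lengths at most $8nt\beta_i$.

A convex body containing $K$ has a chord of length $\delta$ in every direction. Its volume is therefore at least $\delta/n$ times the volume of its orthogonal projection along that direction. Adding a segment of length $\ell$ thus multiplies its volume by at most $1+n\ell/\delta$. As $8n^2/\delta\le t$, we obtain

$$\int_{K\cap\Omega}\operatorname{Jac}=\operatorname{vol}\Psi(K\cap\Omega)\le M\operatorname{vol}K,\qquad M:=\det T\prod_i(1+t^2\beta_i).\tag{4.6}$$

We now estimate $M$. For the $q$ indices with $\tau/H<\rho_i\le\tau H$, the bound $\beta_i\le1/2$ gives $1+t^2\beta_i\le t^2$. For all other indices, (4.3) gives $1+t^2\beta_i\le1+2/t$. In the product (4.4), the $k$ factors with $\rho_i\le\tau/H$ are at most $(1+2/t)/t$, and the others are at most $1$. Consequently,

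$$8M\le8(1+2/t)^{2r}\,t^{|\mathcal S|-k+2q}<t^{|\mathcal S|-k+2q+1}.\tag{4.7}$$

*Step 3: averaging.* Partition $\mathbb R^n$ into a grid of cubes of side $\delta$. Let $\bar f$ be obtained by averaging $f$ over each cube. By (3.5), averaging in a single coordinate changes $f$ by at most $m^{12}\delta$ in $L^1$. The $n$ coordinate averaging operators are $L^1$ contractions, so

$$\|f-\bar f\|_{L^1}\le nm^{12}\delta\le1/8.$$

By (4.6), $\int_\Omega\bar f\operatorname{Jac}\le M$. Markov's inequality shows that $\Omega\cap\{\operatorname{Jac}>8M\}$ has $\bar f$-measure at most $1/8$, and hence $f$-measure at most $1/4$.

Under $f$, conditionally on $V(c)=v$, the $n$ coefficients $\lambda_j$ with $j\in\mathcal A(v)$ are standard exponential variables. Thus $h$ has mean $n$, and the complement of $\Omega$ has probability at most $1/4$.

So $\operatorname{Jac}\le8M$ with probability at least $1/2$. In that event, (4.7) gives $|\mathcal A(V(c))\cap\mathcal S|\le|\mathcal S|-k+2q$, because both sides are integers. This is (4.2). □

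**Proposition 4.2** *If $c$ has density $f_1$, then*

$$\Pr\{\operatorname{dist}(x,V(c))>410\,m\log m\}\le1/8.$$

*Proof* Define

$$Z(\tau)=\sum_v|\det B_v|\Big(\prod_{j\in\mathcal B(v)}w_j\Big)\omega_v.$$

Since $|\det B_v|$ is proportional to $|\det A_{\mathcal A(v)}|$, the term indexed by $v$ equals $Z(\tau)\mu_\tau(v)$.

By (4.1), $|\det B_x|\prod_{j\in\mathcal B(x)}s_j(x)=\prod_i\rho_i$. Also $\omega_x\ge(2e)^{-m}$, since $\sigma_j(x)\le1$. Keeping only the term $v=x$ gives

$$Z(\tau)\ge(2e)^{-m}\prod_i\rho_i\quad\text{for all }\tau\in(0,1].\tag{4.8}$$

Now increase the parameter from $\tau$ to $\tau'\le1$. No $w_j$ or $\omega_v$ decreases. For $j\in\mathcal S(\tau)$, the factor $w_j$ is multiplied by at least

$$\frac{\tau'}\tau\exp\Big(-\frac{s_j(x)}{\tau s_j(y)}\Big).$$

Keeping only the vertices that satisfy (4.2) at $\tau$, we obtain from Lemma 4.1

$$Z(\tau')\ge\frac{Z(\tau)}{12m^2}\Big(\frac{\tau'}\tau\Big)^{k(\tau)-2q(\tau)}\exp\Big(-\sum_{j\in\mathcal S(\tau)}\frac{s_j(x)}{\tau s_j(y)}\Big).\tag{4.9}$$

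Choose integers $l_i\le0$ with $H^{l_i}<\rho_i\le H^{l_i+1}$. At $\tau=H^l$, the index $i$ is counted by $q$ exactly when $l\in\{l_i,l_i+1\}$. It is counted by $k$ exactly when $l\ge l_i+2$.

List in increasing order the distinct nonpositive integers among $0$, the $l_i$, and the $l_i+2$. Apply (4.9) between consecutive members of the list, with $\tau$ and $\tau'$ the corresponding powers of $H$. There are at most $2r$ applications. The integers $k(H^l)$ and $q(H^l)$ change only when $l$ reaches a member of the list. Therefore the total exponent of $H$ is

$$\sum_{l<0}\big(k(H^l)-2q(H^l)\big)\ge\sum_i(-l_i-2)-4r.$$

For fixed $j$, the terms $s_j(x)/(\tau s_j(y))$ that occur in (4.9) are at most $1$. They decrease by a factor of at least $H$ from one application to the next, so their sum is at most $2$. Starting from (4.8) and using $\rho_iH^{-l_i}>1$, we conclude that

$$Z(1)\ge(2e^3)^{-m}(12m^2)^{-2r}H^{-6r}\ge m^{-400m}.\tag{4.10}$$

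At $\tau=1$, (2.1) gives $w_j\le(m+1)s_j(y)$. By the Cauchy–Binet formula and (4.1),

$$|\det B_v|\prod_{j\in\mathcal B(v)}w_j\le\det(BW^2B^{\mathsf T})^{1/2}\le(m+1)^r.$$

There are at most $2^m$ vertices, and $\omega_v\le e^{R^2-\operatorname{dist}(x,v)}=m^me^{-\operatorname{dist}(x,v)}$. With (4.10), this shows that the vertices at distance more than $410\,m\log m$ from $x$ have $\mu_1$-probability at most $m^{404m-410m}$. By (3.4), the probability in the proposition is at most $6m^{2-6m}\le1/8$. □

## 5 The length bound

The density $f_1$ depends on $x$. We now pass to a Gaussian objective, whose distribution does not. Let $\operatorname{width}(c)$ be the maximum of $c^{\mathsf T}(p-p')$ over $p,p'\in\mathcal P$, and put $\Gamma=R\sqrt n$.

**Lemma 5.1** *If $\xi$ is a standard Gaussian vector in $\mathbb R^n$ and $c$ is fixed, then*

$$\mathbb E\operatorname{dist}(V(\xi),V(\xi+c))\le\Gamma\sqrt{3\log\big(1+\operatorname{width}(c)/\Gamma\big)}.$$

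*Proof* Assume $c\ne0$. Almost surely, the segment from $\xi$ to $\xi+c$ meets no face of a normal cone of codimension two or more. The cones that it visits then determine an edge path.

Let $\nu_{uv}(t)$ be the integral of the density of $\xi+tc$ over the wall of $uv$, divided by $\|u-v\|$. The segment crosses this wall with probability $\int_0^1\nu_{uv}(t)|c^{\mathsf T}(u-v)|\,dt$. So the expected length of the path is

$$\int_0^1\sum_{uv}\nu_{uv}(t)\,|c^{\mathsf T}(u-v)|\,\|u-v\|\,dt.\tag{5.1}$$

The smooth function $d\mapsto\mathbb E\max_{p\in\mathcal P}(\xi+d)^{\mathsf T}p$ has gradient $\mathbb EV(\xi+d)$. Differentiate the Gaussian density, and apply the divergence theorem on each normal cone. This shows that the Hessian at $d=tc$ is

$$\mathbb E\big[V(\xi+tc)\,\xi^{\mathsf T}\big]=\sum_{uv}\nu_{uv}(t)(u-v)(u-v)^{\mathsf T}.$$

Its trace is at most $R\,\mathbb E\|\xi\|\le\Gamma$. Let $\Phi(t)$ be the value of the function at $tc$. By the Cauchy–Schwarz inequality, (5.1) is at most $\int_0^1\sqrt{\Gamma\Phi''(t)}\,dt$.

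Since $\Phi'(t)=\mathbb E\,c^{\mathsf T}V(\xi+tc)$ and $\Phi(t)-t\Phi'(t)=\mathbb E\,\xi^{\mathsf T}V(\xi+tc)$, we have

$$\int_0^1\Phi''(t)\,dt\le\operatorname{width}(c),\qquad\int_0^1t\,\Phi''(t)\,dt\le2\Gamma.$$

With $t_0=\Gamma/\operatorname{width}(c)$, it follows that

$$\Big(\int_0^1\sqrt{\Phi''(t)}\,dt\Big)^2\le\int_0^1(t+t_0)\Phi''(t)\,dt\int_0^1\frac{dt}{t+t_0}\le3\Gamma\log(1+1/t_0).$$

This gives the stated bound. □

The main theorem does not assume (H).

**Theorem 5.2** *Let $\mathcal P$ be a polytope of the form (1.1), let $r=m-n$, and suppose that $\mathcal P$ lies in a Euclidean ball of radius $R$. Then any two vertices $x$ and $x'$ satisfy*

$$\operatorname{dist}(x,x')\le1500\,R\sqrt{r\log2r}.$$

*Proof* First suppose that (H) holds. Let $c$ have the density $f_1$ constructed from $x$, let $\xi$ be an independent standard Gaussian vector, and put $\epsilon=m^{-17}$. By (3.5) and (2.2), the densities of $c$ and $c+\epsilon\xi$ differ in $L^1$ by at most $2m^{12}\epsilon R\sqrt n\le1/8$. Since $V(c+\epsilon\xi)=V(\xi+c/\epsilon)$, Proposition 4.2 gives

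$$\Pr\{\operatorname{dist}(x,V(\xi+c/\epsilon))>410\,m\log m\}\le1/4.\tag{5.2}$$

For $p\in\mathcal P$, (2.1) gives $c^{\mathsf T}(V(c)-p)=\sum_j\lambda_j(c)\sigma_j(p)\le mh(c)$. Hence $\mathbb E\operatorname{width}(c/\epsilon)\le m^{19}$. Also $1\le\Gamma\le m\sqrt{\log m}$. By Lemma 5.1 and Jensen's inequality,

$$\mathbb E\operatorname{dist}(V(\xi),V(\xi+c/\epsilon))\le m\sqrt{\log m}\,\sqrt{60\log m}\le8m\log m.$$

This distance therefore exceeds $64\,m\log m$ with probability at most $1/8$. Together with (5.2), we obtain

$$\Pr\{\operatorname{dist}(x,V(\xi))\le474\,m\log m\}\ge5/8.$$

This event depends only on $\xi$, and the same estimate holds for $x'$. The two events intersect, so $\operatorname{dist}(x,x')\le948\,m\log m$. In particular,

$$\operatorname{dist}(x,x')\le1000\,R\sqrt{m\log m}.\tag{5.3}$$

Inequality (5.3) is invariant under translation and scaling, so it holds for any ball containing $\mathcal P$.

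Next, let $\mathcal P$ be full-dimensional but possibly degenerate. Replace $b_j$ by $b_j+\theta^j$. For all small $\theta>0$, the perturbed polytope is nondegenerate and has the same collection of feasible bases. As $\theta\to0$, its vertices tend to vertices of $\mathcal P$, and every vertex of $\mathcal P$ is such a limit. Adjacent vertices share $n-1$ independent active constraints, so their limits are equal or adjacent. There are only finitely many paths without repeated bases. Passing to a subsequence in (5.3) proves (5.3) for $\mathcal P$.

Finally, let $\mathcal P$ be arbitrary and let $x\ne x'$. At most $r$ constraints are inactive at each vertex, so at most $2r$ are inactive at $(x+x')/2$. Within its affine hull, the smallest face containing $x$ and $x'$ is full-dimensional and is described by these at most $2r$ inequalities. Its edges are edges of $\mathcal P$. Applying (5.3) to this face gives the bound $1000R\sqrt{2r\log2r}$. □

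## 6 Other norms and lower bounds

**Corollary 6.1** *Let $\mathcal P$ be a polytope of the form (1.1), and let $\Delta$ be its diameter in a given norm. Any two vertices are joined by an edge path whose length in that norm is at most*

$$1500\,\Delta\sqrt{\min\{n,2r\}\;r\log2r}\ \le\ 2200\,\Delta\,r\sqrt{\log2r}.$$

*Proof* As in the last part of the preceding proof, the smallest face containing the two vertices is described by at most $2r$ inequalities. Being bounded, it has dimension $n'\le\min\{n,2r\}$. By John's theorem [9], the linear space parallel to this face has a Euclidean norm that lies between the given norm and $\sqrt{n'}$ times the given norm. In this Euclidean norm, the face lies in a ball of radius $\sqrt{n'}\Delta$. Apply (5.3) to the face. □

Define the *relative length* of an edge to be its length divided by that of the longest parallel chord of $\mathcal P$. This quantity is affine invariant.

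**Corollary 6.2** *Any two vertices of a polytope (1.1) are joined by an edge path whose relative lengths sum to at most $2200\,r\sqrt{\log2r}$. If every edge has relative length at least $\varepsilon$, then the graph of $\mathcal P$ has diameter at most $2200\,\varepsilon^{-1}r\sqrt{\log2r}$.*

*Proof* On the linear space parallel to $\mathcal P$, use the norm with unit ball $\mathcal P-\mathcal P$. The norm of an edge is its relative length, and $\mathcal P$ has diameter $1$. The result follows from Corollary 6.1. □

For the cube $[-1,1]^n$ we have $r=n$, and a path between opposite vertices contains at least $n$ edges of length $2$. The cube lies in a ball of radius $R=\sqrt n$, and its diameter in the maximum norm is $\Delta=2$. The shortest path thus has length $2R\sqrt r=r\Delta$. Hence Theorem 5.2 and both corollaries are optimal, as functions of $r$, up to a factor $O(\sqrt{\log2r})$.

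*Remark* The dependence on $r$ cannot be replaced by a dependence on the dimension alone. For a large integer $N$, put $\alpha=\pi/N$. For $0\le k\le N^2$, take a regular $N$-gon centered at the origin, with circumradius $\cos^{2k}\alpha$ and rotated through $k\alpha$. Each polygon lies in the interior of the preceding one.

Lift the polygons to increasing heights in $[0,1]$. Choose each increment so small that the new polygon lies strictly beneath every facet of the current convex hull except the top one. The final hull is a stack of $N^2$ antiprisms, has $2N^3+2$ facets, and lies in a ball of radius $2$. No edge skips a level. Since $\cos^{2N^2}\alpha\to e^{-\pi^2}$, every edge between levels has length at least a constant times $1/N$. An edge path from bottom to top therefore has length at least a constant times $N$, which is of order $r^{1/3}$, although $n=3$.

## 7 Conclusions

We have determined, up to a factor $O(\sqrt{\log2r})$, the worst-case length of a shortest edge path in a polytope with $r$ more inequalities than variables. It is of order $\sqrt r$ times the circumradius in the Euclidean norm (Theorem 5.2), and of order $r$ times the diameter when the norm is arbitrary (Corollary 6.1). The bounds do not involve the encoding length, subdeterminants, or degeneracy.

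By Corollary 6.2, any two vertices are joined by a path that has, for every $\varepsilon>0$, only $O(\varepsilon^{-1}r\sqrt{\log2r})$ edges of relative length at least $\varepsilon$. A family of polytopes violating the polynomial Hirsch conjecture must therefore have superpolynomially short edges in every realization.

The proof establishes existence only, since the weights involve $\operatorname{dist}(x,\cdot)$, and the paths need not be monotone for a given objective. We do not know whether paths of comparable length can be found in polynomial time, or whether the factor $\sqrt{\log2r}$ can be removed.
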